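# A sharp converse of the Wielandt inequality for restricted isometries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Wielandt inequality turns the restricted isometry property (RIP) into a bound on the angles between disjoint groups of columns, and this bound controls the residual of orthogonal matching pursuit. We ask how much of the RIP can be recovered from the angles by rescaling the columns. Let $\theta<1$ be the largest cosine between the spans of two disjoint groups containing at most $s$ of the $n$ columns in total, and let $w=(1+\theta)/(1-\theta)$. For matrices with $s\ge(1-\varepsilon)n$, we prove that the worst value of $(1+\delta_s)/(1-\delta_s)$ after optimal rescaling is, up to absolute constants, $w+\varepsilon^3w^2$ in the real case and $w+\varepsilon^2w^2$ in the complex case. With no restriction on $s/n$, the supremum is exactly $w^2$. For $s=n$, the bounds $\pi^2w/4$ (real) and $4w$ (complex) are asymptotically attained as $w\to\infty$. For real matrices with $s=n$, the factor $\pi^2/4$ is also the threshold for approximating $w$ in polynomial time, unless P = NP.

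**KEYWORDS**

Compressed sensing; restricted isometry property; Wielandt inequality; orthogonal matching pursuit; diagonal scaling

## 1. Introduction

Orthogonal matching pursuit (OMP) seeks a $K$-sparse signal $x$ from the measurements

$$y=\Phi x, \tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_n]\in\mathbf F^{m\times n}$ and $\mathbf F$ is $\mathbf R$ or $\mathbf C$. It selects one column at a time and projects $y$ away from the selected columns. Its guarantees are usually stated through the restricted isometry constant (RIC) $\delta_s(\Phi)$, the least $\delta\ge0$ such that

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2 \tag{2}$$

for all $s$-sparse $x$. Zhang (2011) proved that $O(K)$ iterations suffice under the RIP, and Wang and Shim (2016) reduced the constant. Chen, Liu and Chen (2022) reduced the count to $\lfloor\alpha K\rfloor$ when $\delta_{K+\lfloor\alpha K\rfloor}\le\delta<1$, where

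$$\alpha=\frac{4(1+\delta_1)}{1-\delta}\ln\frac2{1-\delta}. \tag{3}$$

One of their ingredients is the Wielandt inequality (Wang & Ip, 1999); see also Chang and Wu (2014). Assume throughout that $2\le s\le n$ and that any $s$ columns of $\Phi$ are linearly independent. Put

$$\theta_s(\Phi)=\max\frac{|\langle\Phi u,\Phi v\rangle|}{\|\Phi u\|_2\|\Phi v\|_2},$$

where $u,v$ are nonzero, have disjoint supports, and have at most $s$ nonzero entries in total. The Wielandt inequality says that $\theta_s\le\delta_s$. It matters for OMP because $1-\theta_s^2$ is the best constant in the residual estimate

$$\|P_\Lambda^\perp\Phi_\Gamma x_\Gamma\|_2^2\ge(1-\theta_s^2)\|\Phi_\Gamma x_\Gamma\|_2^2,\qquad \Lambda\cap\Gamma=\emptyset,\quad|\Lambda\cup\Gamma|\le s. \tag{4}$$

Here $P_\Lambda^\perp$ projects onto the orthogonal complement of the columns indexed by $\Lambda$. For normalized columns, Livshitz and Temlyakov (2014) showed that an estimate of this kind already gives recovery in $O(K)$ iterations. It is used in place of the RIP in sampling recovery (Dai & Temlyakov, 2026).

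Angles do not change when columns are rescaled. Hence

$$\theta_s(\Phi)\le\delta_s^*(\Phi):=\inf_D\delta_s(\Phi D),$$

where $D$ ranges over positive diagonal matrices. We ask whether this step can be reversed: *how small a RIC do the angles guarantee after the best rescaling?* It is convenient to compare

$$w_s=\frac{1+\theta_s}{1-\theta_s}\qquad\text{and}\qquad\kappa_s=\frac{1+\delta_s^*}{1-\delta_s^*}.$$

The classical sign-averaging argument for unconditional bases (see Heil, 2011) gives $\kappa_s\le w_s^2$, using unit columns. Unit columns need not be optimal (Sarvotham & Baraniuk, 2011), and they can square the optimal condition number (Jambulapati et al., 2020). For $s=n$, the rescaling theorem of Tselishchev (2025) implies $\kappa_n=O(w_n)$. He left the best constant in that theorem open, and his argument does not cover $s<n$.

This paper determines the worst case, up to absolute constants, under every lower bound on $s/n$. It also finds the exact constants at the two ends of the range.

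We use the following notation. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$, and $\|\cdot\|$ is the operator norm. The norms $\|z\|_{L_r}=(n^{-1}\sum_i|z_i|^r)^{1/r}$ are normalized. Gaussian vectors are centred, and circularly symmetric when $\mathbf F=\mathbf C$. The letter $\zeta$ denotes a Gaussian scalar with $\mathbb E|\zeta|^2=1$. Three constants depend on the field:

| $\mathbf F$ | $\beta$ | $p=1+2/\beta$ | $\gamma$ |
|---|---|---|---|
| $\mathbf R$ | $1$ | $3$ | $2/\pi$ |
| $\mathbf C$ | $2$ | $2$ | $1/2$ |

## 2. Main results

For $w\ge1$ and $0\le\varepsilon\le1$, define

$$M(w,\varepsilon)=\sup\{\kappa_s(\Phi):\ w_s(\Phi)\le w,\ s\ge(1-\varepsilon)n\},$$

where $m,n,s$ and $\Phi\in\mathbf F^{m\times n}$ all vary.

**Theorem 2.1:** *There are absolute constants $c_*,C_*>0$ such that, for all $w\ge1$ and $0\le\varepsilon\le1$,*

$$c_*(w+\varepsilon^pw^2)\le M(w,\varepsilon)\le C_*(w+\varepsilon^pw^2), \tag{5}$$

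*where $p=3$ for real matrices and $p=2$ for complex matrices.*

**Theorem 2.2:**

*(a) Over either field, $M(w,1)=w^2$ for every $w\ge1$. For $w>1$, this supremum is approached by matrices with $m/n\to0$.*

*(b) For every $w\ge1$ we have $M(w,0)\le\gamma^{-2}w$, and*

$$\lim_{w\to\infty}\frac{M(w,0)}w=\gamma^{-2}=\begin{cases}\pi^2/4,&\mathbf F=\mathbf R,\\4,&\mathbf F=\mathbf C.\end{cases} \tag{6}$$

**Theorem 2.3:** *Consider real rational matrices $\Phi$ with $n$ linearly independent columns, and the problem of computing a number in $[w_n(\Phi),c\,w_n(\Phi)]$. It is solvable in polynomial time for each fixed $c>\pi^2/4$. It is NP-hard for each fixed $1\le c<\pi^2/4$.*

**Remark 2.1 (Meaning for the analysis of OMP):** In terms of the RIC, the theorems give the sharp bounds

$$\delta_s^*\le\frac{2\theta_s}{1+\theta_s^2},\qquad 0\le\operatorname{artanh}\delta_n^*-\operatorname{artanh}\theta_n\le\ln\frac1\gamma.$$

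Apply Theorem 2.2(b) to any set of $s$ columns, such as the true support together with the columns selected by OMP. That set has its own rescaling whose Gram matrix has condition number at most $4w_s$. By part (a), there may be no common rescaling that does substantially better than $w_s^2$. Theorem 2.1 shows that a linear bound for a common rescaling survives exactly while $\varepsilon=O(w^{-1/p})$.

Thus, when $s\ll n$, the angle hypothesis can be quadratically weaker than the RIP of every rescaled matrix. For instance, under any rescaling the constant (3) is at least $2(1+\kappa_s)\ln(1+\kappa_s)$, with $s=K+\lfloor\alpha K\rfloor$. This lower bound can be of order $w_s^2\ln w_s$.

**Remark 2.2 (Main differences with the previous work):** The bound $\kappa_s\le w_s^2$ is classical. The upper bound in Theorem 2.2(b) is essentially the argument of Tselishchev (2025), run with Gaussian variables as he suggests. Both descend from the little Grothendieck theorem (Pisier, 2012, Section 5).

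The new results are both sides of (5), the sharpness statements in Theorem 2.2, and the hardness in Theorem 2.3. The obstacle for $s<n$ is that a Gaussian combination of sparse vectors is not sparse. Propositions 3.1 and 3.2 below determine the cost of repairing this. The example for (6) is a product of two copies of Grothendieck's sphere example. Theorem 2.3 uses a hardness theorem of Briët, Regev and Saket (2015), in the form given by Bhattiprolu et al. (2018).

**Remark 2.3 (The constant in Tselishchev's theorem):** Let $x_k,y_k$ be finitely many vectors in a complex Hilbert space. Suppose that

$$\Big\|\sum_k\sigma_k\langle u,y_k\rangle x_k\Big\|_2\le C\|u\|_2$$

for all $u$ and all $|\sigma_k|\le1$. Tselishchev (2025, Theorem 2.2) finds nonzero scalars $t_k$ such that $\{t_kx_k\}$ and $\{\bar t_k^{-1}y_k\}$ both have Bessel bound $K_0C$, with $K_0=2$. He raises the problem of finding the best $K_0$. With complex Gaussian variables his proof gives $K_0=(\mathbb E|\zeta|)^{-2}=4/\pi$. Appendix 2 shows that $4/\pi$ is optimal, even for bases.

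## 3. Proof of the main theorems

### 3.1. Preliminaries

By definition, $\kappa_s$ is the infimum of those $\kappa$ for which there are weights $t_i>0$ with

$$\|\Phi x\|_2^2\le\sum_it_i|x_i|^2\le\kappa\|\Phi x\|_2^2\quad\text{for all $s$-sparse }x. \tag{7}$$

**Lemma 3.1:** *The number $w_s$ is the least $w$ such that $\|\Phi Sx\|_2^2\le w\|\Phi x\|_2^2$ for all sign matrices $S$ and all $s$-sparse $x$. Moreover, $w_s\le\kappa_s\le w_s^2$. If the columns have unit norm, then for all $s$-sparse $x$,*

$$w_s^{-1}\|x\|_2^2\le\|\Phi x\|_2^2\le w_s\|x\|_2^2. \tag{8}$$

**Proof:** Write $x=u+v$ and $Sx=u-v$, with $u,v$ disjointly supported. Then

$$2|\mathrm{Re}\langle\Phi u,\Phi v\rangle|\le\theta_s(\|\Phi u\|_2^2+\|\Phi v\|_2^2),$$

which gives the inequality with $w=w_s$. For equality, take a pair attaining $\theta_s$. Multiply $v$ by a scalar so that $\|\Phi u\|_2=\|\Phi v\|_2$ and $\langle\Phi u,\Phi v\rangle\le0$.

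The average of $\|\Phi Sx\|_2^2$ over all $S$ is $\sum_i|x_i|^2\|\phi_i\|_2^2$. This proves (8), and hence $\kappa_s\le w_s^2$. The middle term of (7) is invariant under sign changes, so $w_s\le\kappa_s$. ■

**Definition 3.1:** A *matched pair* consists of two $s$-sparse random vectors $a,b$, each taking finitely many values and not identically zero, such that

$$\mathbb E|a_i|^2=\mathbb E|b_i|^2=:d_i^2\qquad(1\le i\le n).$$

We write $d=(d_1,\dots,d_n)$ with $d_i\ge0$, and put $A=\mathbb E\|\Phi a\|_2^2$ and $B=\mathbb E\|\Phi b\|_2^2$.

**Lemma 3.2:** *The number $\kappa_s$ is the supremum of $A/B$ over all matched pairs.*

**Proof:** If (7) holds, then $A\le\sum_it_id_i^2\le\kappa B$.

Conversely, let $\kappa$ exceed the supremum, so that $\kappa>1$. Let $\mathcal C$ be the convex hull of the points $(|x_1|^2,\dots,|x_n|^2,\|\Phi x\|_2^2)$, where $x$ is an $s$-sparse unit vector. The compact convex set

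$$\{(q-q',\,r-\kappa r'):(q,r),(q',r')\in\mathcal C\}$$

misses the ray $\{(0,t):t\ge0\}$. Hence some linear functional $(\lambda,\lambda_0)$ is strictly negative on this set. Taking $(q,r)=(q',r')$ shows that $\lambda_0>0$, so we may set $\lambda_0=1$. For all $s$-sparse unit vectors $x,x'$ we obtain

$$\|\Phi x\|_2^2+\sum_i\lambda_i|x_i|^2<\kappa\|\Phi x'\|_2^2+\sum_i\lambda_i|x_i'|^2.$$

Let $c$ be the maximum of the left side. Then $t_i=c-\lambda_i$ satisfies (7), and testing on coordinate vectors gives $t_i>0$. ■

**Lemma 3.3:** *For every matched pair there is a seminorm $N(z)=\sum_iq_i|z_i|$, with $q_i\ge0$, such that*

$$N(d)\ge A,\qquad N(z)^2\le\pi w_sA\|\Phi z\|_2^2\quad\text{for all $s$-sparse }z. \tag{9}$$

*If $s=n$, then $A\le\gamma^{-2}w_nB$.*

**Proof:** Set $q_i^2=\mathbb E|(\Phi^*\Phi a)_i|^2$. By the Cauchy–Schwarz inequality,

$$A=\mathbb E\langle a,\Phi^*\Phi a\rangle\le\sum_iq_id_i=N(d).$$

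Let $z$ be $s$-sparse and $u\in\mathbf F^m$. Maximizing $\mathrm{Re}\langle\Phi Sz,u\rangle$ over sign matrices and using Lemma 3.1 gives

$$\sum_i\big|\mathrm{Re}\big(z_i\overline{(\Phi^*u)_i}\big)\big|\le\sqrt{w_s}\,\|\Phi z\|_2\|u\|_2.$$

Now let $u$ be Gaussian with covariance $\mathbb E(\Phi a)(\Phi a)^*$. Then $\mathbb E\|u\|_2\le\sqrt A$, and $(\Phi^*u)_i$ has variance $q_i^2$. Taking expectations yields

$$\mathbb E|\mathrm{Re}\,\zeta|\cdot N(z)\le\sqrt{w_sA}\,\|\Phi z\|_2. \tag{10}$$

Since $\mathbb E|\mathrm{Re}\,\zeta|$ is $\sqrt{2/\pi}$ over $\mathbf R$ and $1/\sqrt\pi$ over $\mathbf C$, this proves (9).

If $s=n$, we may take $z$ in (10) to be Gaussian with covariance $\mathbb Ebb^*$. We have $\mathbb E|\mathrm{Re}\,\zeta|\cdot\mathbb E|\zeta|=\gamma$. Averaging over $z$ therefore gives $\gamma A\le\gamma N(d)\le\sqrt{w_nAB}$. ■

These lemmas prove the upper bounds in Theorem 2.2. The matching examples are in Appendix 2, and Theorem 2.3 is proved in Appendix 3.

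### 3.2. Main idea

To use (9), we need an $s$-sparse $z$ for which $N(z)$ is comparable with $N(d)$ and $\Phi z$ is small. If $b$ itself does not serve, we start from a Gaussian vector and remove $\varepsilon n$ small coordinates. These have size about $\varepsilon^{1/\beta}/\sqrt n$, so their total energy is about $\varepsilon^p$. The first proposition makes this precise for arbitrarily correlated coordinates.

**Proposition 3.1:** *Let $\Phi$ have unit columns, and suppose $0<\varepsilon:=1-s/n\le1/384$. Consider a matched pair with $\|d\|_2=1$, and a seminorm $N(z)=\sum_iq_i|z_i|$ with $\mathbb EN(b)^2<N(d)^2/4$. Then some $s$-sparse $z$ satisfies*

$$N(z)\ge N(d)/8,\qquad\|\Phi z\|_2^2\le128B+8\cdot384^2\varepsilon^p. \tag{11}$$

The second proposition, proved in Appendix 1, shows that the cost $\varepsilon^p$ cannot be avoided.

**Proposition 3.2:** *There is an absolute constant $C_3$ with the following property. For all $0<\varepsilon\le1/2$ and $W\ge1$, there exist an even $n$, an order $s\ge(1-\varepsilon)n$, a subspace $V\subset\mathbf F^n$, and a finitely valued $s$-sparse random vector $b\in V$ such that:*

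- **(P.1)** *Every vector in $V$ has coordinate sum zero.*
- **(P.2)** *The vector with entries $d_i=(\mathbb E|b_i|^2)^{1/2}$ satisfies $\|d\|_{L_2}\le1$ and $\|d\|_{L_1}\ge1/2$.*
- **(P.3)** *If $P$ is the orthogonal projection onto $V$, then every $s$-sparse $z$ satisfies*

$$\varepsilon^p\|z\|_{L_1}^2\le C_3\big(\|z-Pz\|_{L_2}^2+W^{-1}\|z\|_{L_2}^2\big).$$

We deduce Theorem 2.1 in two steps.

**Step 1: The upper bound.** It suffices to treat $\varepsilon=1-s/n$ and $w=w_s$. Lemmas 3.2 and 3.3 cover $\varepsilon=0$, and the bound $\kappa_s\le w^2$ covers $\varepsilon>1/384$.

In the remaining case, normalize the columns, which changes neither $w_s$ nor $\kappa_s$. Take a matched pair, scaled so that $\|d\|_2=1$. By (8), $B\ge1/w$. Let $N$ be as in Lemma 3.3.

If $\mathbb EN(b)^2\ge N(d)^2/4$, apply (9) to $z=b$ and average. This gives $A^2/4\le\pi wAB$, so $A/B\le4\pi w$.

Otherwise, (9) and (11) give

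$$A^2\le64N(z)^2\le64\pi wA\,(128B+8\cdot384^2\varepsilon^p).$$

Divide by $AB$ and use $1/B\le w$. In both cases $A/B\le C_*(w+\varepsilon^pw^2)$, and Lemma 3.2 gives the upper bound.

**Step 2: The lower bound.** Two unit vectors with inner product $(w-1)/(w+1)$ show that $M(w,\varepsilon)\ge w$. Since $M$ is nondecreasing in $\varepsilon$, it remains to bound $M$ below by a constant multiple of $\varepsilon^pw^2$ for $0<\varepsilon\le1/2$. We may assume $w\ge C_3+2$, because otherwise $M\ge w$ suffices.

Apply Proposition 3.2 with $W=w/(C_3+2)$. Choose an invertible $\Phi$ with

$$\|\Phi z\|_2^2=\varepsilon^pW\Big|\frac1n\sum_iz_i\Big|^2+\|z-Pz\|_{L_2}^2+W^{-1}\|z\|_{L_2}^2.$$

For an $s$-sparse $z$ and a sign matrix $S$, (P.3) gives

$$\|\Phi Sz\|_2^2\le\varepsilon^pW\|z\|_{L_1}^2+2\|z\|_{L_2}^2\le(C_3+2)W\|\Phi z\|_2^2.$$

Hence $w_s\le w$.

Let $a$ be the restriction of $\sqrt2\,d$ to the first or the second half of the coordinates, each with probability $1/2$. Since $s\ge n/2$, the pair $(a,b)$ is matched. By (P.1) and (P.2), $B\le1/W$. By Jensen's inequality,

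$$A\ge\varepsilon^pW\,\|d\|_{L_1}^2/2\ge\varepsilon^pW/8.$$

Thus $\kappa_s\ge\varepsilon^pW^2/8$, which proves (5). ■

### 3.3. Proof of Proposition 3.1

Put $k=n-s=\varepsilon n$ and $\tau=(384\varepsilon)^{1/\beta}\le1$. Let $h$ be Gaussian with covariance $\mathbb Ebb^*$, and define

$$Z=\{i:|h_i|\le\tau/\sqrt n\}.$$

At least $n/2$ indices satisfy $d_i^2\le2/n$. Each of them lies in $Z$ with probability at least $\mathbb P(|\zeta|\le\tau/\sqrt2)\ge\tau^\beta/3$. Therefore $\mathbb E|Z|\ge64k$.

The variable $|Z|$ need not be concentrated. We therefore pass to the probability measure $\mathbb P^*$ with density $|Z|/\mathbb E|Z|$. It satisfies

$$\mathbb P^*(|Z|<2k)\le\frac{2k}{\mathbb E|Z|}\le\frac1{32}. \tag{12}$$

It is also a mixture of the conditional laws $\mathbb P_i=\mathbb P(\,\cdot\mid i\in Z)$. We claim that for every $i$,

$$\mathbb E_i\|\Phi h\|_2^2\le B,\qquad\mathbb E_iN(h)^2\le N(d)^2,\qquad\mathbb E_iN(h)\ge\tfrac38N(d). \tag{13}$$

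If $d_i>0$, write

$$h=v\xi+h',\qquad\xi=h_i/d_i,\qquad v=\mathbb E(b\,\overline{b_i})/d_i.$$

Then $h'$ is Gaussian and independent of $\xi$. If $d_i=0$, the conditioning is vacuous, and we set $v=0$, $\xi=0$ and $h'=h$.

Under $\mathbb P_i$, the law of $h'$ is unchanged. The variable $\xi$ remains symmetric and independent of $h'$, and $\mathbb E_i|\xi|^2\le1$. So conditioning can only decrease the covariance matrix of $h$. This gives the first bound in (13), and Minkowski's inequality gives the second.

For the third, Jensen's inequality in $\xi$ yields

$$\mathbb E_i|h_j|\ge\mathbb E|h_j'|\ge\sqrt{2/\pi}\,\sqrt{d_j^2-|v_j|^2}\ge\sqrt{2/\pi}\,(d_j-|v_j|).$$

If $d_i>0$, the hypothesis on $b$ gives

$$N(v)\le\mathbb E\big(N(b)|b_i|\big)/d_i\le\big(\mathbb EN(b)^2\big)^{1/2}\le N(d)/2,$$

and otherwise $N(v)=0$. Hence $\mathbb E_iN(h)\ge N(d)/\sqrt{2\pi}\ge\frac38N(d)$, which proves (13).

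The bounds (13) pass to the mixture $\mathbb P^*$. By the Cauchy–Schwarz inequality,

$$\tfrac38N(d)\le\mathbb E^*N(h)\le\tfrac18N(d)+N(d)\,\mathbb P^*\big(N(h)\ge N(d)/8\big)^{1/2}.$$

The last probability is therefore at least $1/16$. Markov's inequality gives $\mathbb P^*(\|\Phi h\|_2^2>64B)\le1/64$. Since $1/16>1/32+1/64$, these estimates and (12) allow us to fix a vector $h$ with

$$N(h)\ge N(d)/8,\qquad\|\Phi h\|_2^2\le64B,\qquad|Z|\ge2k.$$

Choose $k$ disjoint pairs $(i_l,j_l)$ of indices in $Z$. With coordinate vectors $e_i$ and independent random signs $\sigma_l$, put

$$g=\sum_{l=1}^k\sigma_l(h_{i_l}e_{i_l}-h_{j_l}e_{j_l}).$$

Since the columns have unit norm, $\mathbb E\|\Phi g\|_2^2\le4k\tau^2/n=4\varepsilon\tau^2$. Fix signs for which $\|\Phi g\|_2^2\le4\varepsilon\tau^2$.

Both $h+g$ and $h-g$ vanish at one index of every pair, so both are $s$-sparse. By the triangle inequality, one of them, call it $z$, has $N(z)\ge N(h)$. Finally,

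$$\|\Phi z\|_2^2\le2\|\Phi h\|_2^2+2\|\Phi g\|_2^2\le128B+8\varepsilon\tau^2,$$

and $\varepsilon\tau^2\le384^2\varepsilon^p$. ■

## 4. Conclusion

The Wielandt step in the analysis of OMP can be reversed by rescaling columns, at a price that depends on $s/n$. On a single support, the ratio $(1+\delta)/(1-\delta)$ is recovered within the sharp factor $\pi^2/4$ over $\mathbf R$ and $4$ over $\mathbf C$. For compressive matrices it can be squared, whatever rescaling is used. The transition between the two follows $w+\varepsilon^pw^2$, with different exponents for the two fields. We have not determined the best constants in (5), or the exact value of $M(w,0)$ for fixed $w>1$.

## Appendices

### Appendix 1. Proof of Proposition 3.2

The subspace will be spanned by independent heavy-tailed functions, each vanishing on half of the space. Fix $R\ge1$ and an integer $J\ge1$. For $1\le j\le J$, let

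$$Y_j=\iota_j\min(U_j^{-4/3},R),\qquad\xi_j=\sqrt{Y_j}\,\zeta_j.$$

Here $\iota_j$ is uniform on $\{0,1\}$, $U_j$ is uniform on $(0,1)$, and $\zeta_0,\zeta_1,\dots,\zeta_J$ are copies of $\zeta$. All these variables are independent. For $r\ge1$,

$$\mathbb E\min(U_j^{-4/3},r)=4r^{1/4}-3. \tag{A1}$$

In particular, $\mu:=\mathbb EY_j\to\infty$ as $R\to\infty$. Below, $\asymp$ means equality up to absolute constant factors. No constant depends on $R$ or $J$.

**Lemma A.1:** *There is an absolute constant $C_0$ such that, for every unit vector $c\in\mathbf F^J$, the variable $Q=1+\sum_j|c_j|^2Y_j$ satisfies*

$$(\mathbb E\sqrt Q)^2\,\mathbb EQ^{-1}\le C_0.$$

**Proof:** Put $\psi(x)=x-\ln\mathbb Ee^{-xY_1}$. Since $\sum_j|c_j|^2=1$,

$$\Psi(t):=-\ln\mathbb Ee^{-tQ}=\sum_j\psi(|c_j|^2t).$$

We have $1/2\le\mathbb Ee^{-xY_1}\le1$, and so

$$-\ln\mathbb Ee^{-xY_1}\asymp\mathbb E(1-e^{-xY_1})\asymp x\,\mathbb E\min(Y_1,1/x).$$

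For $0<x\le1$, (A1) now gives $\psi(x)\asymp x^{3/4}\min((Rx)^{1/4},1)$. For $x\ge1$, we have $\psi(x)\asymp x$. Thus $\psi(x)/x^{3/4}$ is comparable with a nondecreasing function. Summing over $j$, we find an absolute constant $C_1$ with

$$\Psi(t)\le C_1(t/t')^{3/4}\Psi(t')\qquad(0<t\le t').$$

Choose $t_0$ with $\Psi(t_0)=1$. Then $\Psi(t)\le C_1(t/t_0)^{3/4}$ for $t\le t_0$, and $\Psi(t)\ge C_1^{-1}(t/t_0)^{3/4}$ for $t\ge t_0$. Consequently,

$$\mathbb EQ^{-1}=\int_0^\infty e^{-\Psi(t)}\,dt=O(t_0),\qquad\mathbb E\sqrt Q=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\Psi(t)}}{t^{3/2}}\,dt=O(t_0^{-1/2}).$$

The lemma follows. ■

**Lemma A.2:** *There is an absolute constant $C_2$ with the following property. If $0<\varepsilon\le1/2$ and a square-integrable random variable $z$ vanishes with probability at least $\varepsilon/2$, then for all $c\in\mathbf F^J$,*

$$\|z\|_{L_1}\le C_2\,\varepsilon^{-p/2}\Big(\Big\|z-\sum_jc_j\xi_j\Big\|_{L_2}+\|c\|_2\Big). \tag{A2}$$

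**Proof:** The case $c=0$ is immediate, so by homogeneity assume $\|c\|_2=1$. Put $v=\sum_jc_j\xi_j$ and $\ell=\mathbb E\sqrt Q$. Then $\|v\|_{L_1}\le\ell$.

Given $Y_1,\dots,Y_J$, the variable $v+\zeta_0$ is Gaussian with variance $Q$. Since $\mathbb P(|\zeta|\le t)\le t^\beta$ and $\beta\le2$, Lemma A.1 gives

$$\mathbb P(|v+\zeta_0|\le t)\le t^\beta\,\mathbb EQ^{-\beta/2}\le(\sqrt{C_0}\,t/\ell)^\beta.$$

Take $t=\ell(\varepsilon/4)^{1/\beta}/\sqrt{C_0}$. With probability at least $\varepsilon/4$, both $z=0$ and $|v+\zeta_0|>t$. Therefore

$$\|z-v\|_{L_2}+1\ge\|z-v-\zeta_0\|_{L_2}\ge\ell(\varepsilon/4)^{p/2}/\sqrt{C_0}.$$

Combine this with $\|z\|_{L_1}\le\|z-v\|_{L_2}+\ell$. ■

We now choose the parameters. First take $R$ so large that $\sqrt\mu\ge1+2\sqrt W$. Put

$$f=\Big(\frac1{J\mu}\sum_j|\xi_j|^2\Big)^{1/2}.$$

By the law of large numbers, we can take $J$ so large that $J\mu\ge16$ and $\mathbb E|f-1|\le\mathbb E|f^2-1|\le1/4$.

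Realize all the variables on $[0,1)$ with Lebesgue measure, with $\iota_j$ equal to the $j$th binary digit. For $n=2^r$ with $r\ge J$, identify $\mathbf F^n$ with the functions constant on the dyadic intervals of length $1/n$. Let $\tilde\xi_j$ be obtained by averaging $\xi_j$ over these intervals. Take $n\ge4$ so large that

$$\sum_j\|\tilde\xi_j-\xi_j\|_{L_2}^2\le1,\qquad\lfloor\varepsilon n\rfloor\ge\varepsilon n/2. \tag{A3}$$

Set $s=n-\lfloor\varepsilon n\rfloor$ and $V=\mathrm{span}\{\tilde\xi_j\}$. Let $b=\tilde\xi_j/\sqrt\mu$, with $j$ uniform on $\{1,\dots,J\}$. Each $\tilde\xi_j$ vanishes where $\iota_j=0$, so it has at most $n/2\le s$ nonzero entries. It also has mean zero, which gives (P.1).

Averaging contracts the $L_2$ norm, so $\|d\|_{L_2}\le1$. By (A3), $\|d-f\|_{L_2}\le(J\mu)^{-1/2}\le1/4$. Hence $\|d\|_{L_1}\ge1/2$, which gives (P.2).

Finally, let $z$ be $s$-sparse and write $Pz=\sum_jc_j\tilde\xi_j$. By (A3), $Pz$ is within $\|c\|_2$ of $\sum_jc_j\xi_j$ in $L_2$, and the latter has norm $\sqrt\mu\,\|c\|_2$. Thus

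$$\|z\|_{L_2}\ge\|Pz\|_{L_2}\ge(\sqrt\mu-1)\|c\|_2\ge2\sqrt W\,\|c\|_2.$$

The function $z$ vanishes on a set of measure at least $\varepsilon/2$, so (A2) gives

$$\varepsilon^{p/2}\|z\|_{L_1}\le C_2\big(\|z-Pz\|_{L_2}+2\|c\|_2\big)\le C_2\big(\|z-Pz\|_{L_2}+W^{-1/2}\|z\|_{L_2}\big).$$

Squaring proves (P.3) with $C_3=2C_2^2$. ■

### Appendix 2. Sharpness in Theorem 2.2

**Part (a).** The case $w=1$ is immediate, so let $1<t<w$. Index the coordinates by an $L\times L$ grid, with $n=L^2$ and $s=L$. Let $P_r$, $P_c$ and $P_0$ be the orthogonal projections that average along rows, along columns, and over the whole grid. Since $P_rP_c=P_cP_r=P_0$, we have $P_r+P_c\le I+P_0$. Choose a real $\Phi$ with

$$\Phi^*\Phi=I+(t-1)P_r-(1-t^{-1})P_c\ \ge\ t^{-1}I.$$

Let $z$ be an $s$-sparse unit vector, and let $|z|$ be its vector of moduli. For every sign matrix $S$,

$$\|\Phi Sz\|_2^2\le1+(t-1)\big\|P_r|z|\big\|_2^2,\qquad t\|\Phi z\|_2^2\ge t-(t-1)\big\|P_c|z|\big\|_2^2.$$

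Subtracting gives

$$\|\Phi Sz\|_2^2-t\|\Phi z\|_2^2\le(t-1)\big\|P_0|z|\big\|_2^2\le\frac{t-1}L\le\frac{t^2}L\|\Phi z\|_2^2.$$

Hence $w_s\le t+t^2/L$, which is less than $w$ for large $L$.

Let $a$ be the normalized indicator of a random row, and $b$ that of a random column. They form a matched pair, so

$$\kappa_s\ge\frac{t-1/L}{t^{-1}+t/L}.$$

Letting $L\to\infty$ and then $t\to w$ proves $M(w,1)=w^2$.

To reduce the number of rows, fix $0<\eta<1$ and multiply $\Phi$ on the left by a normalized real Gaussian $m\times n$ matrix. On a given $s$-dimensional subspace, such a matrix preserves norms within factors $1\pm\eta$, except with probability at most $2(12/\eta)^se^{-c(\eta)m}$, where $c(\eta)>0$ (Baraniuk et al., 2008, Lemma 5.1). By a union bound, $m=O_\eta(L\ln L)=o(n)$ suffices for all real spans of $s$ columns, and hence for their complexifications. Both $w_s$ and $\kappa_s$ then change by a factor of at most $((1+\eta)/(1-\eta))^2$. Taking $\eta$ small finishes the proof. ■

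**Part (b).** The next lemma is also used in Appendix 3.

**Lemma A.3:** *Let $P_1,P_2$ be the orthogonal projections onto mutually orthogonal subspaces $E_1,E_2\subset\mathbf F^n$. For $t\ge1$, put $\Phi_t=I+(t-1)P_1+(t^{-1}-1)P_2$, and let*

$$\nu=\max\Big\{\frac1n\sum_i|\mathrm{Re}(f_i\overline{g_i})|:\ f\in E_1,\ g\in E_2,\ \|f\|_{L_2},\|g\|_{L_2}\le1\Big\}.$$

*Then*

$$\big|t^{-2}\sqrt{w_n(\Phi_t)}-\nu\big|\le2/t. \tag{A4}$$

**Proof:** By Lemma 3.1, $\sqrt{w_n(\Phi_t)}=\max_S\|\Phi_tS\Phi_t^{-1}\|$. Also $\nu=\max_S\|P_1SP_2\|$. The matrices $\Phi_t/t$ and $\Phi_t^{-1}/t$ are contractions, and they are within $1/t$ of $P_1$ and $P_2$, respectively. ■

Let $X,X'$ be independent and uniform on the sphere of radius $\sqrt J$ in $\mathbf F^J$. By rotation invariance,

$$\gamma_J=\mathbb E\big|\mathrm{Re}\big(\langle x,X\rangle\overline{\langle y,X'\rangle}\big)\big|$$

is the same for all unit vectors $x,y$. A standard Gaussian vector $G\in\mathbf F^J$ has the law of $(\|G\|_2/\sqrt J)X$ with independent factors. Hence $\gamma=(\mathbb E\|G\|_2/\sqrt J)^2\gamma_J$, and so $\gamma_J\to\gamma$ as $J\to\infty$.

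Choose configurations $X_1,\dots,X_L$ on this sphere, symmetric under negation, whose empirical measures converge weakly to the uniform measure as $L\to\infty$ through even values. Index $n=L^2$ coordinates by pairs $(i,j)$, and define

$$E_1=\{(\langle x,X_i\rangle)_{i,j}:x\in\mathbf F^J\},\qquad E_2=\{(\langle y,X_j\rangle)_{i,j}:y\in\mathbf F^J\}.$$

These subspaces are orthogonal because $\sum_iX_i=0$. The averages defining $\nu$ and the two norms converge uniformly over unit $x,y$, since the integrands are equicontinuous. Therefore $\nu\to\gamma_J$ as $L\to\infty$.

Let $l$ be uniform on $\{1,\dots,J\}$, and put $a=(\langle e_l,X_i\rangle)_{i,j}$ and $b=(\langle e_l,X_j\rangle)_{i,j}$. Every coordinate of $a$ and of $b$ has second moment $1$, so the pair is matched. Since $\Phi_ta=ta$ and $\Phi_tb=b/t$,

$$\kappa_n(\Phi_t)\ge t^4. \tag{A5}$$

For large $w$, choose $t$ with $t^2(\nu+2/t)=\sqrt w$. Then (A4) and (A5) give $M(w,0)/w\ge(\nu+2/t)^{-2}$. Letting $w$, $L$ and $J$ tend to infinity, in that order, proves (6). ■

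**The lower bound in Remark 2.3.** Take the complex example above, with $x_k=\Phi_te_k$ and $y_k=\Phi_t^{-1}e_k$. The least admissible $C$ is the maximum of $\|\Phi_tS\Phi_t^{-1}\|$ over diagonal contractions $S$. The proof of Lemma A.3 gives $C\le t^2(\nu'+2/t)$, where $\nu'$ is defined like $\nu$ with $|f_i||g_i|$ in place of $|\mathrm{Re}(f_i\overline{g_i})|$. The same limits give $\nu'\to(\mathbb E|\zeta|)^2=\pi/4$.

The two Bessel bounds imply $\|\Phi_tD\|\,\|D^{-1}\Phi_t^{-1}\|\le K_0C$ for a positive diagonal $D$. By (A5), the left side is at least $t^2$. Hence $K_0\ge4/\pi$. ■

### Appendix 3. Proof of Theorem 2.3

By (7), $\kappa_n$ is the value of the semidefinite program

$$\min\{\kappa:\ \Phi^*\Phi\le D\le\kappa\,\Phi^*\Phi,\ D\text{ diagonal}\};$$

compare Braatz and Morari (1994). The eigenvalues of $\Phi^*\Phi$ lie between positive bounds of polynomial bit length. The ellipsoid method therefore approximates this value to any fixed relative accuracy in polynomial time. Since $w_n\le\kappa_n\le\pi^2w_n/4$, the first assertion follows.

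For hardness we use the case $r=1$ of Theorem 3.1 of Bhattiprolu et al. (2018).

**Lemma A.4:** *For each $\eta>0$ there is a polynomial-time reduction from 3-CNF formulas to symmetric matrices $H\in\mathbf R^{L\times L}$ with the following properties. If the formula is satisfiable, then $Hf=f$ for some $f\in\{\pm1\}^L$. Otherwise, $\|Hf\|_{L_1}\le(\sqrt{2/\pi}+\eta)\|f\|_{L_2}$ for all $f$.*

The matrix $H$ in their construction is rational. Put $V=\ker(H-I)$. On the $n=2L^2$ coordinates $(i,j,\sigma)$, where $\sigma=\pm1$, define

$$E_1=\{(f_i)_{i,j,\sigma}:f\in V\},\qquad E_2=\{(\sigma g_j)_{i,j,\sigma}:g\in V\}.$$

These subspaces are orthogonal. For a fixed integer $t>2$, the matrix $\Phi_t$ of Lemma A.3 is rational and computable in polynomial time. In that lemma,

$$\nu=\max\{\|f\|_{L_1}^2:f\in V,\ \|f\|_{L_2}\le1\}.$$

If the formula is satisfiable, then $\nu=1$, and (A4) gives

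$$w_n(\Phi_t)\ge t^4(1-2/t)^2.$$

If it is unsatisfiable, then

$$w_n(\Phi_t)\le t^4\big((\sqrt{2/\pi}+\eta)^2+2/t\big)^2.$$

The ratio of these two bounds tends to $\pi^2/4$ as $\eta\to0$ and $t\to\infty$. For fixed $c<\pi^2/4$, choose $\eta$ and $t$ so that the ratio exceeds $c$. A number in $[w_n,c\,w_n]$ then decides satisfiability. ■
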